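# A short proof of the variance theorem for generalized network experiments with stochastic interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many randomized experiments treat one group of units and measure outcomes on another, possibly overlapping, group. Chattopadhyay, Imai, and Zubizarreta developed design-based inference for such experiments. Their theory rests on an exact variance formula for a Horvitz–Thompson estimator, which they derive by summing covariances over pairs of treatment assignments. In this paper, we prove the formula in a few lines, under the same assumptions, by treating the assignment of each cluster as a single importance-sampling draw. The same calculation yields their variance formulas under stratified interference. We also prove that their variance estimators are unbiased or conservative. Under additive interference, our proof includes designs with a fixed number of treated units, for which one step of the original argument fails.

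## 1 Introduction

When the units of an experiment interact, an outcome may depend on the entire vector of treatments. The units of interest may not even be eligible for treatment, as in bipartite experiments (Zigler and Papadogeorgou 2021). Chattopadhyay, Imai, and Zubizarreta (2023), henceforth CIZ, cover these situations with the notion of a *generalized network experiment*. They define causal estimands through stochastic interventions and compute the randomization variances of the corresponding estimators.

We regard the general variance formula, Theorem 4.1 of CIZ, as their main theorem. It permits any design and any pattern of interference within a cluster. Its original proof expands the estimator into one indicator per assignment, computes the covariance of each pair of indicators, separates diagonal from off-diagonal pairs, and recombines the sums. This is done once for a single unit and again for two units. The procedure is then repeated for each of two theorems on stratified interference.

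In this paper, we show that the expansion is unnecessary. The product of two weighted outcomes in a cluster is a function of one random assignment, so its expectation is a single sum.

We first record this fact as a lemma (Section 2) and deduce the main theorem from one substitution (Section 3.1). Second, a further substitution gives both theorems on stratified interference (Section 3.2). Finally, we treat additive interference (Section 3.3). Together, these sections establish every theorem and proposition in the main text of CIZ. The Supplementary Materials contain the complete proofs, which rely on no result of CIZ.

**Related literature.** The tools are classical, and our contribution is the shorter derivation. Lemma 2.1 is the standard moment calculation for importance sampling (e.g., Hammersley and Handscomb 1964). The covariance of two likelihood ratios, which appears in Section 3.2, is the $\chi^2$-codivergence studied by Derumigny and Schmidt-Hieber (2023).

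We know of no earlier proof of the variance theorems of CIZ other than their own. It follows the indicator-based tradition of Horvitz and Thompson (1952) and Aronow and Samii (2017). Closest to our viewpoint are Harshaw, Sävje, and Wang (2022), who regard weights and outcomes as functions of the assignment and develop a general theory from the Riesz representation theorem. We need none of that theory. He and Tchetgen Tchetgen (2026) use likelihood ratios like ours to characterize unbiased weights, and Loomba and Eckles (2026) study network experiments from an off-policy perspective.

The additive model comes from Zhang and Imai (2023), and the idea of proving conservativeness under it by convexity is due to CIZ. Our handling of singular moment matrices follows the reasoning behind the pseudoinverse estimator (Swaminathan et al. 2017; Eichhorn et al. 2024).

## 2 Methodological framework

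### 2.1 Setup and notation

We work in the setting of CIZ and keep their numbering of the assumptions. There are $K\ge1$ clusters. Cluster $k$ contains $n_k$ treatment-eligible units, called *intervention units*, and a nonempty target population $\mathcal S_k$ whose members may or may not be eligible. We write
$$\omega_k=\frac1{K|\mathcal S_k|}.$$

The assignment vector $\mathbf A_k\in\{0,1\}^{n_k}$ has a known distribution $f_k$ with support $\Omega_k$. Potential outcomes and covariates are nonrandom.

**Assumption 1 (Partial interference).** The potential outcome of each $j\in\mathcal S_k$ is a function $Y_{kj}(\mathbf z)$ of the assignment $\mathbf z$ in cluster $k$ alone.

The observed outcome is therefore $Y^{\rm obs}_{kj}=Y_{kj}(\mathbf A_k)$. Each $j\in\mathcal S_k$ also has a designated *key-intervention unit* $i^*(j)\in\{1,\dots,n_k\}$, which it may share with other target units.

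### 2.2 Estimands

A stochastic intervention specifies a distribution $\pi_{kj}$ on $\{0,1\}^{n_k}$ for each $j\in\mathcal S_k$. It defines the estimand
$$
\tau^\pi=\sum_{k=1}^K\omega_k\sum_{j\in\mathcal S_k}\sum_{\mathbf z}\pi_{kj}(\mathbf z)Y_{kj}(\mathbf z).
$$

The leading case starts from one distribution $\pi_k$ per cluster and conditions on the treatment of the key-intervention unit. For $a\in\{0,1\}$, put
$$
\pi_k^{i,a}(\mathbf z)=\frac{\pi_k(\mathbf z)\,\mathbb 1(z_i=a)}{\pi_k(A_{ki}=a)}.\tag{1}
$$
The choice $\pi_{kj}=\pi_k^{i^*(j),a}$ gives the estimand $\mu_a^\pi$, whose definition presupposes that these denominators are positive.

The direct effect is $\mathrm{DE}^\pi=\mu_1^\pi-\mu_0^\pi$. Given a second intervention $\tilde\pi$, the indirect and total effects are $\mu_a^\pi-\mu_a^{\tilde\pi}$ and $\mu_1^\pi-\mu_0^{\tilde\pi}$.

### 2.3 Identification and estimation

**Assumption 2 (Identification).** (a) Every $\pi_{kj}$ under consideration vanishes outside $\Omega_k$. (b) Given the covariates, $f_k$ does not depend on the potential outcomes.

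From now on, all sums over assignments run over $\Omega_k$. The Horvitz–Thompson estimator is
$$
\hat\tau^\pi=\sum_{k=1}^K\omega_k\sum_{j\in\mathcal S_k}X_{kj},
\qquad
X_{kj}=\frac{\pi_{kj}(\mathbf A_k)\,Y_{kj}(\mathbf A_k)}{f_k(\mathbf A_k)}.\tag{2}
$$
We denote it by $\hat\mu_a^\pi$ when $\pi_{kj}=\pi_k^{i^*(j),a}$, and we set $\widehat{\mathrm{DE}}{}^\pi=\hat\mu_1^\pi-\hat\mu_0^\pi$.

Each $X_{kj}$ is a fixed function of $\mathbf A_k$ divided by $f_k(\mathbf A_k)$. The following lemma gives the moments of such ratios.

**Lemma 2.1 (Moments of one weighted draw).** For functions $u,v:\Omega_k\to\mathbb R$, let $U=u(\mathbf A_k)/f_k(\mathbf A_k)$ and $V=v(\mathbf A_k)/f_k(\mathbf A_k)$. Then
$$
\mathbb E(U)=\sum_{\mathbf z}u(\mathbf z),\qquad
\operatorname{Cov}(U,V)=\sum_{\mathbf z}\frac{u(\mathbf z)v(\mathbf z)}{f_k(\mathbf z)}-\Big\{\sum_{\mathbf z}u(\mathbf z)\Big\}\Big\{\sum_{\mathbf z}v(\mathbf z)\Big\}.
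$$

The first identity gives unbiasedness.

**Theorem 2.2 (Unbiasedness; CIZ Theorem 3.1).** Under Assumptions 1 and 2, $\mathbb E(\hat\tau^\pi)=\tau^\pi$.

## 3 Design-based inference

In this section, we state the main theorem and then turn to the two interference structures under which the variance can be estimated.

### 3.1 The variance under arbitrary within-cluster interference

**Assumption 3 (Independent clusters).** The assignments of the $K$ clusters are drawn independently.

For a fixed treatment level $a$, write $\bar Y_{kj}=\sum_{\mathbf z}\pi_k^{i^*(j),a}(\mathbf z)Y_{kj}(\mathbf z)$.

**Theorem 3.1 (Main theorem; CIZ Theorem 4.1).** Under Assumptions 1–3,
$$
\operatorname{Var}(\hat\mu_a^\pi)=\sum_{k=1}^K\omega_k^2\Big(\sum_{j\in\mathcal S_k}\Lambda_{1,k,j}+\sum_{j\ne j'\in\mathcal S_k}\Lambda_{2,k,j,j'}\Big),
$$
where the last sum is over ordered pairs and, with $i=i^*(j)$ and $i'=i^*(j')$,
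$$
\begin{aligned}
\Lambda_{1,k,j}&=\sum_{\mathbf z:\,z_i=a}\frac{\{\pi_k^{i,a}(\mathbf z)\}^2}{f_k(\mathbf z)}\,Y_{kj}^2(\mathbf z)-\bar Y_{kj}^2,\\
\Lambda_{2,k,j,j'}&=\sum_{\mathbf z:\,z_i=z_{i'}=a}\frac{\pi_k^2(\mathbf z)\,Y_{kj}(\mathbf z)Y_{kj'}(\mathbf z)}{f_k(\mathbf z)\,\pi_k(A_{ki}=a)\,\pi_k(A_{ki'}=a)}-\bar Y_{kj}\bar Y_{kj'}.
\end{aligned}
$$

CIZ index these same sums by the subvector that remains after the key coordinates are deleted. That choice complicates the covariance calculation, because different subvectors can describe the same event. For instance, $(1,0,1)$ becomes $(0,1)$ without its first coordinate and $(1,0)$ without its third. With full assignment vectors, no subvectors have to be matched. A shared key-intervention unit, $i=i'$, also needs no separate treatment.

### 3.2 Inference under stratified interference

The next assumption adapts one of Hudgens and Halloran (2008).

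**Assumption 4 (Stratified interference).** $Y_{kj}(\mathbf z)$ is determined by $z_{i^*(j)}$ and $\sum_i z_i$.

**Assumption 5 (Fixed proportion treated).** There is a constant $p_k\in(0,1)$ such that $\sum_i z_i=n_kp_k$ for every $\mathbf z\in\Omega_k$.

Under these assumptions, $Y_{kj}(\mathbf z)$ takes a single value $Y_{kj}(a,p_k)$ on $\{\mathbf z\in\Omega_k:z_{i^*(j)}=a\}$. Define the pooled outcomes
$$
\tilde Y_{ki}(a)=\sum_{j:\,i^*(j)=i}Y_{kj}(a,p_k),\qquad
\tilde Y^{\rm obs}_{ki}=\sum_{j:\,i^*(j)=i}Y^{\rm obs}_{kj}.
$$
Both are zero if $i$ is not the key-intervention unit of any target unit, so we omit such $i$ from the sums below. Also define
$$
\gamma_k(i,a;i',b)=\frac1{\pi_k(A_{ki}=a)\,\pi_k(A_{ki'}=b)}\sum_{\mathbf z:\,z_i=a,\ z_{i'}=b}\frac{\pi_k^2(\mathbf z)}{f_k(\mathbf z)}-1.
$$
The three families of coefficients that CIZ derive separately are all values of this function:
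$$
c_{i,a}=\gamma_k(i,a;i,a),\qquad d_{ii',a}=\gamma_k(i,a;i',a),\qquad g_{ii'}=\gamma_k(i,1;i',0).
$$

**Theorem 3.2 (Variances under stratified interference; CIZ Theorems 4.2 and 4.3).** Under Assumptions 1–5,
$$
\operatorname{Var}(\hat\mu_a^\pi)=\sum_k\omega_k^2\Big\{\sum_i c_{i,a}\tilde Y_{ki}^2(a)+\sum_{i\ne i'}d_{ii',a}\tilde Y_{ki}(a)\tilde Y_{ki'}(a)\Big\}\tag{3}
$$
and
$$
\begin{aligned}
\operatorname{Var}(\widehat{\mathrm{DE}}{}^\pi)={}&\operatorname{Var}(\hat\mu_1^\pi)+\operatorname{Var}(\hat\mu_0^\pi)\\
&-2\sum_k\omega_k^2\Big\{\sum_{i\ne i'}g_{ii'}\tilde Y_{ki}(1)\tilde Y_{ki'}(0)-\sum_i\tilde Y_{ki}(1)\tilde Y_{ki}(0)\Big\}.
\end{aligned}\tag{4}
$$

The variance estimators of CIZ arise from (3) and (4) by two replacements, of the kind used by Aronow and Samii (2017). First, the unobservable product $\tilde Y_{ki}(1)\tilde Y_{ki}(0)$ is replaced by $\{\tilde Y_{ki}^2(1)+\tilde Y_{ki}^2(0)\}/2$. Second, each product $\tilde Y_{ki}(a)\tilde Y_{ki'}(b)$ now present, including each square, is replaced by
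$$
\frac{\mathbb 1(A_{ki}=a,\ A_{ki'}=b)}{f_k(A_{ki}=a,\ A_{ki'}=b)}\,\tilde Y^{\rm obs}_{ki}\tilde Y^{\rm obs}_{ki'}.\tag{5}
$$
The estimators are defined when the probabilities in these denominators are positive.

**Proposition 3.3 (Variance estimation under stratified interference).** Under Assumptions 1–5, whenever the estimators are defined, the estimator of (3) is unbiased and the estimator of (4) has bias
$$
\sum_k\omega_k^2\sum_i\{\tilde Y_{ki}(1)-\tilde Y_{ki}(0)\}^2\ \ge\ 0.
$$

In particular, the second estimator is unbiased exactly when all pooled effects are zero.

### 3.3 Inference under additive interference

Let $\tilde{\mathbf z}=(1,\mathbf z^\top)^\top$, and define $\tilde{\mathbf A}_k$ in the same way.

**Assumption 6 (Additive interference).** For each $j\in\mathcal S_k$, there is a fixed vector $\boldsymbol\beta_{kj}\in\mathbb R^{n_k+1}$ such that $Y_{kj}(\mathbf z)=\tilde{\mathbf z}^\top\boldsymbol\beta_{kj}$ for all $\mathbf z$.

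Let $M_k=\mathbb E(\tilde{\mathbf A}_k\tilde{\mathbf A}_k^\top)$, and let $M_k^+$ be its Moore–Penrose inverse. The only property of this inverse that we use is $M_kM_k^+M_k=M_k$. Put
$$
\hat{\boldsymbol\beta}_{kj}=M_k^+\tilde{\mathbf A}_kY^{\rm obs}_{kj},\qquad
\zeta_k(\mathbf z)=\sum_{j\in\mathcal S_k}\frac{\pi_{kj}(\mathbf z)}{f_k(\mathbf z)}\,\tilde{\mathbf z}^\top\boldsymbol\beta_{kj}.
$$

**Theorem 3.4 (Additive interference; CIZ Proposition 4.4 and Theorems 4.5 and 4.6).** Suppose that Assumptions 1–3 and 6 hold.

(a) The formula of Theorem 3.1 holds with $Y_{kj}(\mathbf z)=\tilde{\mathbf z}^\top\boldsymbol\beta_{kj}$ and $\bar Y_{kj}=(1,\mathbf q_{kj}^\top)\boldsymbol\beta_{kj}$, where $\mathbf q_{kj}$ has $l$th entry $\pi_k(A_{kl}=1\mid A_{ki^*(j)}=a)$.

(b) For a general stochastic intervention,
$$
\operatorname{Var}(\hat\tau^\pi)=\sum_k\omega_k^2\Big[\sum_{\mathbf z}f_k(\mathbf z)\{1-f_k(\mathbf z)\}\zeta_k^2(\mathbf z)-\sum_{\mathbf z\ne\mathbf z'}f_k(\mathbf z)f_k(\mathbf z')\zeta_k(\mathbf z)\zeta_k(\mathbf z')\Big].\tag{6}
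$$

(c) Substituting $\hat{\boldsymbol\beta}_{kj}$ for $\boldsymbol\beta_{kj}$ in either formula gives an estimator whose expectation is at least the corresponding variance.

The proofs of (b) and (c) do not require $\pi_{kj}$ to be nonnegative or to sum to one. Taking $\pi_{kj}$ to be a difference of two interventions therefore covers direct, indirect, and total effects as well.

The original proof of (c) uses the identity $\mathbb E(\hat{\boldsymbol\beta}_{kj})=\boldsymbol\beta_{kj}$, which can fail when $M_k$ is singular.

**Example 1 (Fixed number of treated units).** Suppose that exactly $t$ units of cluster $k$ are always treated, as under complete randomization. If $\boldsymbol\beta_{kj}=(-t,1,\dots,1)^\top$, then $Y_{kj}^{\rm obs}=0$ under every possible assignment. Hence $\hat{\boldsymbol\beta}_{kj}=\mathbf 0\ne\boldsymbol\beta_{kj}$.

Our proof uses only the fitted values $\tilde{\mathbf z}^\top\hat{\boldsymbol\beta}_{kj}$ at $\mathbf z\in\Omega_k$, and these are unbiased under every design.

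## 4 Concluding remarks

In this paper, we derived the variance theorems of CIZ from one covariance identity. Applied to weighted outcomes, the identity gives their general formula. Applied to the weights alone, it gives their formulas under stratified interference. These two substitutions replace three separate derivations based on covariances of assignment indicators.

The simplification lies in those three theorems. The original arguments for unbiasedness and for conservativeness were already short, and ours use the same ideas, with one added step for singular moment matrices. We have not revisited the supplementary results of CIZ on Hájek estimators, Lipschitz outcomes, or further special cases.

## Supplementary Materials

### A Proofs

#### A.1 Proof of Lemma 2.1 and Theorem 2.2

By the definition of expectation,
$$
\mathbb E(U)=\sum_{\mathbf z}f_k(\mathbf z)\frac{u(\mathbf z)}{f_k(\mathbf z)},\qquad
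\mathbb E(UV)=\sum_{\mathbf z}f_k(\mathbf z)\frac{u(\mathbf z)v(\mathbf z)}{f_k^2(\mathbf z)}.
$$
Canceling $f_k$ and using $\operatorname{Cov}(U,V)=\mathbb E(UV)-\mathbb E(U)\mathbb E(V)$ proves the lemma. Taking $u=\pi_{kj}Y_{kj}$ for each term of (2) proves the theorem. ∎

#### A.2 Proof of Theorem 3.1

Since $X_{kj}$ depends only on $\mathbf A_k$ and the clusters are independent,
$$
\operatorname{Var}(\hat\mu_a^\pi)=\sum_k\omega_k^2\sum_{j,j'\in\mathcal S_k}\operatorname{Cov}(X_{kj},X_{kj'}).
$$
Lemma 2.1 with $u=\pi_k^{i,a}Y_{kj}$ and $v=\pi_k^{i',a}Y_{kj'}$ gives
$$
\operatorname{Cov}(X_{kj},X_{kj'})=\sum_{\mathbf z}\frac{\pi_k^{i,a}(\mathbf z)\,\pi_k^{i',a}(\mathbf z)}{f_k(\mathbf z)}\,Y_{kj}(\mathbf z)Y_{kj'}(\mathbf z)-\bar Y_{kj}\bar Y_{kj'}.
$$
By definition (1), this is $\Lambda_{1,k,j}$ when $j=j'$ and $\Lambda_{2,k,j,j'}$ otherwise. ∎

#### A.3 Proof of Theorem 3.2

Let $W_{ki}^a=\pi_k^{i,a}(\mathbf A_k)/f_k(\mathbf A_k)$. This weight vanishes unless $A_{ki}=a$, and in that case $\tilde Y_{ki}^{\rm obs}=\tilde Y_{ki}(a)$. Grouping the terms of (2) by key-intervention unit therefore gives
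$$
\hat\mu_a^\pi=\sum_k\omega_k\sum_iW_{ki}^a\,\tilde Y_{ki}(a).
$$

Apply Lemma 2.1 to $u=\pi_k^{i,a}$ and $v=\pi_k^{i',b}$, each of which sums to one over $\Omega_k$ by Assumption 2(a). By (1), we obtain $\operatorname{Cov}(W_{ki}^a,W_{ki'}^b)=\gamma_k(i,a;i',b)$. Since the clusters are independent,
$$
\operatorname{Cov}(\hat\mu_a^\pi,\hat\mu_b^\pi)=\sum_k\omega_k^2\sum_{i,i'}\gamma_k(i,a;i',b)\,\tilde Y_{ki}(a)\tilde Y_{ki'}(b).
$$
The case $b=a$ is (3). The case $(a,b)=(1,0)$ yields (4), because the sum in $\gamma_k(i,1;i,0)$ is empty and so $\gamma_k(i,1;i,0)=-1$. ∎

#### A.4 Proof of Proposition 3.3

On the event in (5), the observed product equals $\tilde Y_{ki}(a)\tilde Y_{ki'}(b)$. The second replacement thus preserves expectations. The first replacement leaves (3) unchanged. In (4), for each $k$ and $i$, it adds
$$
\omega_k^2\{\tilde Y_{ki}^2(1)+\tilde Y_{ki}^2(0)-2\tilde Y_{ki}(1)\tilde Y_{ki}(0)\}=\omega_k^2\{\tilde Y_{ki}(1)-\tilde Y_{ki}(0)\}^2.
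$$
Summing gives the stated bias. ∎

#### A.5 Proof of Theorem 3.4

(a) This follows from Theorem 3.1, since $\sum_{\mathbf z}\pi_k^{i^*(j),a}(\mathbf z)\,\tilde{\mathbf z}^\top=(1,\mathbf q_{kj}^\top)$.

(b) By (2), $\hat\tau^\pi=\sum_k\omega_k\zeta_k(\mathbf A_k)$, a sum of independent terms. Put $D_k(\mathbf z)=\zeta_k(\mathbf z)-\sum_{\mathbf z'}f_k(\mathbf z')\zeta_k(\mathbf z')$. For any function $\zeta_k$, the bracket in (6) equals
$$
\sum_{\mathbf z}f_k(\mathbf z)\zeta_k^2(\mathbf z)-\Big\{\sum_{\mathbf z}f_k(\mathbf z)\zeta_k(\mathbf z)\Big\}^2=\sum_{\mathbf z}f_k(\mathbf z)D_k^2(\mathbf z),\tag{7}
$$
which is $\operatorname{Var}\{\zeta_k(\mathbf A_k)\}$.

(c) For $\hat\mu_a^\pi$, the formulas in (a) and (b) agree at every value of the coefficients, so they define the same plug-in estimator. It is thus enough to treat (6).

The bias $\mathbf e=\mathbb E(\hat{\boldsymbol\beta}_{kj})-\boldsymbol\beta_{kj}=(M_k^+M_k-I)\boldsymbol\beta_{kj}$ satisfies $M_k\mathbf e=\mathbf 0$. Hence
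$$
\sum_{\mathbf z}f_k(\mathbf z)(\tilde{\mathbf z}^\top\mathbf e)^2=\mathbf e^\top M_k\mathbf e=0,
$$
so $\tilde{\mathbf z}^\top\hat{\boldsymbol\beta}_{kj}$ is unbiased for $\tilde{\mathbf z}^\top\boldsymbol\beta_{kj}$ at every $\mathbf z\in\Omega_k$.

The plug-in version $\hat D_k(\mathbf z)$ is a fixed linear combination of these fitted values, so it is unbiased for $D_k(\mathbf z)$. It follows that $\mathbb E\{\hat D_k^2(\mathbf z)\}\ge D_k^2(\mathbf z)$. Multiplying by $\omega_k^2f_k(\mathbf z)$, summing over $k$ and $\mathbf z$, and using (7) completes the proof. ∎
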